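# Exact Nonnegativity and Root Counting in Fixed Codimension with Polynomially Many Arithmetic Operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The codimension of a polynomial with $m$ terms is $m-1$ minus the dimension of its Newton polytope. Relative entropy (SAGE) certificates characterize nonnegativity on the positive orthant in codimension at most two, and they can fail in codimension three. We show that, in every fixed codimension, nonnegativity of a polynomial with rational coefficients can be decided exactly with a number of arithmetic operations that is polynomial in the number of variables, the logarithm of the degree, and the logarithm of the coefficient bit size. For fixed $k$, the same bound holds for counting the positive solutions of $n$ linearly independent equations in $n$ variables with $n+k+1$ monomials. We also decide arbitrary systems of equations and inequalities with a fixed total number of monomials. The algorithms are deterministic and assume nothing about genericity or conditioning. Operations are counted at unit cost. On a Turing machine this gives polynomial time with a PosSLP oracle; we do not claim polynomial bit complexity.

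**Keywords:** fewnomials, Gale duality, Newton polytopes, nonnegativity, real root counting, signomials

## 1 Introduction

Lower bounds in polynomial optimization come from proofs of nonnegativity. For a sparse polynomial, one would like the cost of such a proof to be governed by the number of terms. The general algorithms of real algebraic geometry have cost polynomial in the degree $D$ at best, and this is exponential in the length of a sparse input.

Consider $f(y)=\sum_{i=1}^m c_iy^{a_i}$ with distinct exponents $a_i\in\mathbb N^n$ and nonzero coefficients. Its Newton polytope $\mathcal P$ is the convex hull of the exponents, and its *codimension* is
$$k=m-1-\dim\mathcal P .$$
The substitution $y=\exp x$ turns $f$ into a signomial. The SAGE certificates of Chandrasekaran and Shah [9] prove nonnegativity of signomials through a relative entropy program whose size does not depend on $D$.

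Murray, Chandrasekaran and Wierman [14] asked how far this approach reaches. Their results imply that SAGE certificates characterize nonnegativity on the positive orthant when $k\le2$. Indeed, in that range either at most one exponent is not a vertex, or $\mathcal P$ is a simplex and two exponents are not vertices [14, §4.1]. They also give examples with $k=3$ where the characterization fails [14, §6.1].

Khovanskii's theory [13] bounds the topology of a sparse hypersurface independently of its degree. This suggests that efficient algorithms should survive the failure of SAGE. We prove that they do, for every fixed $k$, when cost is measured in arithmetic operations.

The difficulty is precision. The known separation bounds require exponentially many digits before a critical value can be declared zero. An exact algorithm with polynomially many operations must therefore converge quadratically. It must also locate every relevant solution without a starting guess, however close the input is to being degenerate.

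### 1.1 Our contributions

Section 2 collects the results that we use from the literature.

Section 3 treats square systems, in a fixed number of unknowns, whose equations are polynomials plus linear combinations of logarithms of polynomials. Theorem 5 finds, to accuracy $\varepsilon$, every solution whose size and conditioning are bounded by $1/\varepsilon$. For coefficients bounded by $1/\varepsilon$, the number of operations is polynomial in the number and degrees of the polynomials and in $\log\log(1/\varepsilon)$.

Section 4 removes the conditioning hypothesis for algebraic problems. Theorem 10 decides sign conditions on products of powers of rational polynomials in a fixed number of variables, with integer exponents written in binary.

Section 5 contains the main results, Theorems 12 and 13. Let the coefficients be rational with bit size at most $\tau$. The following tasks take $(n+\log D+\log\tau)^{O(1)}$ operations, where the exponent depends on the fixed number $k$.

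- Decide whether a polynomial of codimension at most $k$ is nonnegative on $\mathbb R^n$, whether it is nonnegative on the positive orthant, and whether it has a positive zero.
- Count the positive solutions of $n$ linearly independent equations in $n$ variables with at most $n+k+1$ monomials, or report that there are infinitely many.

If the total number of monomials is fixed, we can also decide any system of polynomial equations and inequalities over $\mathbb R^n$. The cost is then polynomial in the number of constraints as well.

Section 6 discusses the cost model and the restriction to fixed $k$.

### 1.2 Related work

#### 1.2.1 Algorithms for sparse polynomials

In one variable, Rojas and Ye [18] obtained arithmetic complexity polynomial in $\log D$ for trinomials, and Sagraloff [19] did so for any number of terms with integer coefficients.

In several variables, the closest results concern codimension one. Bihan, Rojas and Stella [5] decide feasibility of one such equation, and Rojas [17] counts the real roots of such systems. Both results give polynomial bit complexity for fixed $n$. Pébay, Rojas and Thompson [15] approximate the supremum of a polynomial with at most $n+2$ terms, at a cost that involves a condition number. For univariate tetranomials, polynomial bit complexity is known for most inputs [2].

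We know of no earlier worst-case bound for exact decision that is polynomial in $\log D$ and covers every fixed codimension, in either cost model. The same is true for every fixed number of terms in two variables.

#### 1.2.2 Sources of the method

Our recursion follows Khovanskii's use of Rolle's theorem [13], in the Gale dual form of Bihan and Sottile [6]. Bates and Sottile [4] turned that argument into a numerical continuation method. Their method controls the number of paths but gives no worst-case bound on the cost of tracing them. We do not trace paths. We recover points of a curve by recursive calls and run Newton's method on order statistics, so that branches never have to be identified.

Combining a search on a geometric grid with Newton's method is an idea of Ye [20]. The perturbation in Section 4 is a version of the standard critical point method [3]. Proposition 14 is a Gale dual form of a discriminant criterion for nonnegativity, close to that of Feliu, Ferrer and Telek [11]. We include its short proof.

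### 1.3 Notation and conventions

An *operation* is an addition, subtraction, multiplication, division or comparison of real numbers. Computations start from the input and the constants $0$ and $1$, and there is no rounding instruction. Exponents of sparse polynomials are written in binary, and each step of an ordinary computation on them also counts as an operation. Rational coefficients are supplied one per register, with a bound $\tau$ on their bit size. All size bounds are at least $2$. Implied constants depend only on the parameter declared fixed.

We write $|x|$ for the Euclidean norm and $[m]=\{1,\dots,m\}$. A *tolerance* is a number
$$\varepsilon_K=2^{-2^K},\qquad K\ge2,$$
which is computed by $K$ squarings. A solution of a square system $F=0$ is *nondegenerate* if the Jacobian matrix $\mathrm DF$ is invertible there.

## 2 Background on Real Computation and Newton Polytopes

The first result is the base case of our recursion. It is a special case of Renegar's theorem on approximating every connected component of a semialgebraic set.

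**Proposition 1** ([16]). *Fix $d$. Given $K$ and $d$ real polynomial equations of degree at most $\Delta$ in $d$ unknowns, one can compute with $(\Delta K)^{O(1)}$ operations a list that contains a point within $\varepsilon_K$ of every isolated real solution of norm at most $1/\varepsilon_K$.*

**Proposition 2** ([7, 8]). *For $\varepsilon_K\le z\le1/\varepsilon_K$, one can compute $\ln z$ to within $\varepsilon_K$ with $K^{O(1)}$ operations.*

This is the arithmetic-geometric mean method. One applies
$$\ln s=\frac{\pi}{2\operatorname{agm}(1,4/s)}+O(s^{-2}\ln s)$$
to $s=zS$ and $s=S$, where $S$ is a large fixed power of $1/\varepsilon_K$. The mean and $\pi$ each need $O(K)$ iterations, and Proposition 1 supplies the square roots.

The next result is used only to choose tolerances. Our algorithms never construct the formulas to which it is applied.

**Proposition 3.** *Let $S\subset\mathbb R^r$ be defined by a first-order formula with a fixed total number of variables. Suppose its polynomials have integer coefficients, with degrees and bit sizes at most $2^L$. There is a bound $E_0=2^{O(L)}$ such that the following hold for all integers $E\ge E_0$.*

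*(a) If $r=1$, then $S$ has no boundary point in $(0,2^{-E}]$.*

*(b) If $S$ has empty interior, then it contains no point $(2^{-E^{e_1}},\dots,2^{-E^{e_r}})$ with distinct positive integers $e_1,\dots,e_r$.*

*Proof.* By quantifier elimination [3, Theorem 14.16], $S$ has a quantifier-free description by nonzero integer polynomials of degree and bit size $2^{O(L)}$. One of them vanishes at each boundary point of $S$. In (b), every point of $S$ is a boundary point. Cauchy's lower bound for nonzero roots gives (a). For (b), substitute $z^{E^{e_i-1}}$ for the $i$th variable. Distinct monomials remain distinct, so the same bound applies at $z=2^{-E}$. ∎

Finally, let $f(x)=\sum_ic_ie^{a_i\cdot x}$. Call $I\subset[m]$ *facial* if it indexes all the exponents on a nonempty face of $\mathcal P$. Write $f_I$ for the sum of the terms indexed by $I$.

**Proposition 4** ([14, §4.3]). *If $I$ is facial and $f_I$ takes a negative value, then so does $f$.*

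## 3 Solving Logarithmic Systems

### 3.1 Summary of the result

Fix $d$. A *logarithmic system* consists of equations
$$F_l(x)=q_l(x)+\sum_{i=1}^s b_{li}\ln p_i(x)=0,\qquad l\in[d],$$
on the domain $\Omega=\{x\in\mathbb R^d:p_1(x)>0,\dots,p_s(x)>0\}$. Here the $p_i$ and $q_l$ are real polynomials and the $b_{li}$ are real numbers.

The system has *format* $\Delta$ if $s$ and all the degrees are at most $\Delta$. Its *depth* is the number of equations that contain a logarithm. It is *$\varepsilon$-bounded* if all coefficients, including the $b_{li}$, have absolute value at most $1/\varepsilon$. A solution $x$ is *$\varepsilon$-regular* if
$$|x|\le1/\varepsilon,\qquad p_i(x)\ge\varepsilon\ \text{ for all }i,\qquad|\det\mathrm DF(x)|\ge\varepsilon .$$

An *$\varepsilon$-list* consists of approximations, each with error at most $\varepsilon$, to pairwise distinct nondegenerate solutions that include all the $\varepsilon$-regular ones.

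**Theorem 5.** *Fix $d$. Given $K$ and an $\varepsilon_K$-bounded logarithmic system of format $\Delta$ in $d$ unknowns, one can compute an $\varepsilon_K$-list with $(\Delta K)^{O(1)}$ operations.*

It matters that the theorem allows arbitrary real coefficients. Newton iterates become coefficients in recursive calls, and we cannot round them to control their bit size.

### 3.2 Finding zeros of unlabelled functions

A recursive call returns points on several branches of a curve, without saying which point belongs to which branch. The next lemma shows that this is enough.

**Lemma 6.** *Let $N\ge2$ be a power of two, let $\kappa\in\{\pm1\}$, and let $\varphi_1,\dots,\varphi_r$ be smooth functions on $I=[a,b]\subset[-1,1]$. Suppose that*
$$|\varphi_i|\le2^N,\qquad2^{-N}\le|\varphi_i'|\le2^N,$$
*and that each function $\ln|\varphi_i'(t)|-\kappa t^2/2$ is convex or concave. Suppose an oracle, given $t\in I$, returns the pairs $(\varphi_i(t),\varphi_i'(t))$ in an unspecified order, with error at most $2^{-10N}$ in each entry.*

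*Then $O(r\log N)$ queries and $(r+\log N)^{O(1)}$ other operations produce at most $r+2$ points of $I$ such that every zero of every $\varphi_i$ is within $2^{-N}$ of one of them.*

*Proof.* The oracle reports the sign of each derivative correctly. By negating pairs, we may assume that all $\varphi_i'$ are positive.

The function $\ln\varphi_i'-\kappa t^2/2$ has absolute value at most $N$. Since it is convex or concave, its derivative has absolute value at most $2N/\operatorname{dist}(t,\partial I)$. Therefore
$$|\varphi_i''(t)/\varphi_i'(t)|\le3N/\operatorname{dist}(t,\partial I).\tag{1}$$

Put $\psi_i=\varphi_i/\varphi_i'$. Let $\varphi_{(j)}(t)$ and $\psi_{(j)}(t)$ be the $j$th smallest of the numbers $\varphi_i(t)$ and $\psi_i(t)$, respectively. One query gives $\varphi_{(j)}(t)$ to within $2^{-10N}$ and $\psi_{(j)}(t)$ to within $\omega=2^{2-7N}$.

We output $a$, $b$, and one point for each rank $j\in[r]$. Let $t^*$ be a zero of some $\varphi_i$ with $w=\operatorname{dist}(t^*,\partial I)>2^{-N}$. Choose $j$ with $\varphi_{(j)}(t^*)=0$. We describe the computation for this rank and show that it approximates $t^*$.

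*Bisection.* Consider the grid of points of $I$ at distance
$$\frac{b-a}{2}\Big(1-\frac1{100N}\Big)^u,\qquad u=0,1,\dots,100N^2,$$
from $a$ or from $b$. Any grid point can be computed with $O(\log N)$ operations, and the two outermost points enclose $t^*$.

The function $\varphi_{(j)}$ increases with slope at least $2^{-N}$. Its computed sign is thus correct except within $2^{-9N}$ of $t^*$. A binary search with $O(\log N)$ queries finds a grid interval within $2^{-9N}$ of $t^*$. This interval has length at most $w/(50N)$, so either endpoint $t_0$ satisfies $|t_0-t^*|\le w/(24N)$.

*Newton iteration.* Put $A=6N/w$ and suppose $|t-t^*|\le1/(4A)$. By (1), $|\varphi_i''/\varphi_i'|\le A$ between $t$ and $t^*$. For $u$ in that range, $|\varphi_i'(u)/\varphi_i'(t)-1|\le2A|u-t|$. Integrating gives
$$\left|\frac{\varphi_i(t)-\varphi_i(t^*)}{\varphi_i'(t)}-(t-t^*)\right|\le A(t-t^*)^2 .$$

At least $j$ indices have $\varphi_i(t^*)\le0$, and for these $\psi_i(t)\le t-t^*+A(t-t^*)^2$. At least $r-j+1$ indices have $\varphi_i(t^*)\ge0$, and for these $\psi_i(t)\ge t-t^*-A(t-t^*)^2$. Hence
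$$|t-\psi_{(j)}(t)-t^*|\le A(t-t^*)^2.\tag{2}$$

Iterate $t_{h+1}=t_h-\psi_{(j)}(t_h)$ with computed values, and put $y_h=2A|t_h-t^*|$. We have $y_0\le1/2$ and $4A\omega\le1/2$. By (2),
$$y_{h+1}\le y_h^2/2+2A\omega\le\max(y_h^2,4A\omega).$$
So the iterates stay in the range where (2) holds, and $y_h\le\max(2^{-2^h},4A\omega)$. After $\log_2N$ steps, $|t_h-t^*|\le2^{-N}$.

We run this computation for every rank and abandon it if an iterate leaves $I$. ∎

### 3.3 Cutting a curve into arcs

Suppose the system has positive depth. Let $\delta$ be one of the functions $F_l$ that contains a logarithm, and let $G$ be the tuple of the others. Put
$$C=\{x\in\Omega:G(x)=0\},\qquad P=p_1\cdots p_s .$$

A *chart* is a choice of a coordinate $t=x_i$ and a sign $\kappa$. For each of the $2d$ charts, define the polynomials
$$M=P^d\det\mathrm D(t,G),\qquad J=P^d\det\mathrm D(\delta,G).$$
We ignore a chart if either is the zero polynomial. Where $M\ne0$, the set $C$ is a smooth curve with local coordinate $t$, and differentiation along it is given by
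$$u'=\det\mathrm D(u,G)/\det\mathrm D(t,G).$$
If $u$ is a polynomial, so is $Mu'$. Since $\delta'=J/M$, both
$$H=J^2M^4\big((\delta''/\delta')'-\kappa\big)\qquad\text{and}\qquad g=(1-|x|^2)(PJMH)^2$$
are polynomials of degree $\Delta^{O(1)}$. Write $C^+=C\cap\{g>0\}$. For $\gamma>0$, write $C_\gamma=C\cap\{g\ge\gamma\}$.

**Lemma 7.** *(a) Let $\gamma>0$ be a regular value of $g$ on $C^+$. Then $C_\gamma$ is a finite disjoint union of arcs, each a graph over a compact $t$-interval in $(-1,1)$. Their endpoints are exactly the solutions of $(G,g-\gamma)=0$ in $\Omega$, and these solutions are nondegenerate. On each arc, $\delta'\neq0$ and $\ln|\delta'|-\kappa t^2/2$ is convex or concave.*

*(b) A logarithmic system of format $\Delta$ has at most $\Delta^{O(1)}$ nondegenerate solutions.*

*Proof.* The set $\{g\ge\gamma\}$ is a compact subset of the open unit ball, and no $p_i$ vanishes on it. So $C_\gamma$ is a compact one-dimensional manifold with boundary $C\cap\{g=\gamma\}$. Because $t$ is a local coordinate everywhere on it, its components are graphs over intervals. At an endpoint, the Jacobian determinant of $(G,g-\gamma)$ is $\pm Mg'/P^d\ne0$. The last assertion of (a) follows from $JH\ne0$.

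Part (b) is Khovanskii's argument. In depth zero it is Bézout's theorem. In positive depth, take any finite set of nondegenerate solutions, and rescale $x$ so that they lie in the open unit ball. Each has $g>0$ in some chart, and so lies in $C_\gamma$ for a sufficiently small regular value $\gamma$. An arc contains at most one solution. The endpoints of the arcs are nondegenerate solutions of a system of smaller depth and format $\Delta^{O(1)}$. Induction finishes the proof. ∎

To compute the endpoints, we need a level $\gamma$ at which they are well conditioned. One can be found among polynomially many candidates.

**Lemma 8.** *There is an integer $B=\Delta^{O(1)}$ with the following property. If $\eta>0$ and $0<\theta<\eta/(6B)$, then one of the levels $\gamma=2\eta+i\eta/B$, $0\le i\le B$, satisfies*
$$x\in C,\quad|g(x)-\gamma|\le\theta\quad\Longrightarrow\quad|g'(x)|\ge\theta.\tag{3}$$

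*Proof.* By Sard's theorem, choose $\tilde\eta\in[\eta/2,\eta]$ that is a regular value of $g$ on $C^+$. Choose $\tilde\theta\in[\theta,2\theta]$ such that $\pm\tilde\theta$ are regular values of $g'$ on $C^+$. Let
$$W=\{x\in C:g\ge\tilde\eta,\ |g'|\le\tilde\theta\}.$$
Each component of $W$ is a compact arc or a point. It contains a nondegenerate solution of one of the three systems $(G,g-\tilde\eta)$ and $(G,M(g'\pm\tilde\theta))$. By Lemma 7(b), there are at most $B=\Delta^{O(1)}$ components.

On each component, $g$ varies by at most $4\theta$. So each component has values within $\theta$ of at most one candidate level. A remaining candidate satisfies (3). ∎

### 3.4 Proof of the solution theorem (Theorem 5)

For a tolerance $\alpha$, call a quantity *$\alpha$-moderate* if its norm is at most $\alpha^{-c}$ with $c=\Delta^{O(1)}$. Write $\alpha\gg\beta$ to mean that $\beta=\alpha^c$ for a power of two $c=\Delta^{O(1)}$ that is large enough for the estimates at hand. All these exponents can be fixed in advance from $d$ and $\Delta$. Each step $\gg$ increases the index $K$ of a tolerance by $O(\log\Delta)$.

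We first show how to remove spurious and repeated points.

**Lemma 9.** *Let the system be $\varepsilon$-bounded, where $\varepsilon=\varepsilon_K\gg\varepsilon'$. Suppose a list contains a point within $\varepsilon'$ of every $\varepsilon$-regular solution. Then one can extract an $\varepsilon$-list from it, at a cost polynomial in $\Delta$, $K$ and its length.*

*Proof.* Take $\varepsilon\gg\alpha\gg\beta\gg\varepsilon'$. Keep a point $z$ if
$$|z|\le2/\varepsilon,\qquad p_i(z)\ge\varepsilon/2\ \text{ for all }i,\qquad|\det\mathrm DF(z)|\ge\varepsilon/2,$$
and if $F(z)$, computed to within $\beta/2$, has norm at most $\beta$. Every point within $\varepsilon'$ of an $\varepsilon$-regular solution is kept.

For a kept point $z$, the matrix $\mathrm DF(z)^{-1}$ is $\varepsilon$-moderate. The ball of radius $\alpha$ about $z$ lies in $\Omega$, and the second derivatives of $F$ are $\varepsilon$-moderate on it. So $x\mapsto x-\mathrm DF(z)^{-1}F(x)$ maps this ball to itself and has derivative of norm at most $1/2$. The ball therefore contains exactly one solution, which is nondegenerate and within $\alpha/10$ of $z$.

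Two kept points belong to the same solution exactly when their distance is at most $\alpha/2$. Retain one point from each class. ∎

*Proof of Theorem 5.* Put $\varepsilon=\varepsilon_K$. It suffices to produce a list as in Lemma 9. We use induction on the depth. Proposition 1 handles depth zero.

In positive depth, rescale $x$ by the factor $\varepsilon/2$. The coefficients are then $\varepsilon$-moderate, and each solution $x^*$ that we must find satisfies
$$|x^*|\le1/2,\qquad p_i(x^*)\ge\varepsilon,\qquad|\det\mathrm DF(x^*)|\ge\varepsilon .$$
Choose tolerances
$$\varepsilon\gg\eta\gg\theta\gg\rho\gg\zeta .$$
We make one run for each chart and each candidate level in Lemma 8. All recursive calls use the tolerance $\zeta$.

*Step 1: a suitable run exists.* Fix $x^*$. Since
$$\det\mathrm D(\delta,G)=\sum_i\frac{\partial\delta}{\partial x_i}\det\mathrm D(x_i,G),$$
there is a coordinate $t$ for which $1/M(x^*)$ is $\varepsilon$-moderate. For one of the two signs, $|(\delta''/\delta')'-\kappa|\ge1$ at $x^*$. In this chart, the reciprocal of each factor of $g(x^*)$ is $\varepsilon$-moderate, so $g(x^*)\ge4\eta$. Consider the run that uses this chart and a level $\gamma$ satisfying (3).

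On $\Omega\cap\{g\ge\eta/2\}$, the reciprocals of the $p_i$, of $J$ and of $M$ are $\eta$-moderate. Hence so are $\delta$, $\delta'$, $1/\delta'$, $g'$, the velocities $x_i'$, and the gradients of these functions. Let $t^*$ be the $t$-coordinate of $x^*$. Since $g(x^*)-\gamma\ge\eta$, the arc of $C_\gamma$ through $x^*$ extends over $[t^*-\theta,t^*+\theta]$.

*Step 2: the endpoints.* By (3), all solutions of $(G,g-\gamma)=0$ are $\zeta$-regular. This system has smaller depth, so a recursive call approximates exactly the endpoints of the arcs. Let $T$ be the set of computed $t$-coordinates.

For consecutive elements $a<b$ of $T$ with $b-a>2\rho$, form the interval $I=[a+\rho,b-\rho]$. Each arc either extends over all of $I$ or has no point over $I$. The number $t^*$ lies within $\rho$ of $T$ or in one of these intervals.

*Step 3: an oracle on $I$.* Let $t_0\in I$. We claim that no point of $C$ over $t_0$ has $|g-\gamma|\le\theta\rho/2$.

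From such a point, we could move along $C$ in the direction in which $g$ approaches $\gamma$. The motion stays in the compact set $C_\eta$. By (3), it reaches an endpoint after $t$ has changed by at most $\rho/2$. This gives $\operatorname{dist}(t_0,T)\le\rho/2+\zeta<\rho$, a contradiction.

Now call the algorithm on $(G,t-t_0)=0$, which also has smaller depth. Every point of $C_\gamma$ over $t_0$ is a $\zeta$-regular solution. Keep the returned points at which $g>\gamma$. Such points lie in the unit ball, near which $g$ has an $\varepsilon$-moderate gradient. By the claim, we keep exactly one approximation for each arc over $I$.

Evaluate $\delta$ and $\delta'$ at these points, using Proposition 2. This gives their values on all the arcs over $t_0$, in an unspecified order, with error at most $\rho^{10}$.

*Step 4: the zeros.* Apply Lemma 6 to the restrictions of $\delta$ to the arcs over $I$, with $2^{-N}=\rho$. Its hypotheses follow from Step 1 and Lemma 7(a). Let $T'$ consist of $T$ and the outputs for all the intervals $I$. Some $t_0\in T'$ is within $\rho$ of $t^*$.

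Call the algorithm on $(G,t-t_0)=0$ for every $t_0\in T'$, and collect the results. By Step 1, one of them is within $\rho^{1/2}$ of $x^*$. After we undo the rescaling, the union of the results of all runs is a list as in Lemma 9.

*Cost.* An unsuitable run is abandoned if it divides by zero or if the number of pairs returned by the oracle changes on an interval. Otherwise it only contributes extra points. In every run, the recursive calls have $\zeta$-bounded inputs of format $\Delta^{O(1)}$, and their outputs have length $\Delta^{O(1)}$ by Lemma 7(b).

Since $\log\log(1/\zeta)=O(K+\log\Delta)$, there are $(\Delta K)^{O(1)}$ recursive calls and other operations. The recursion has at most $d$ levels, so the total cost is $(\Delta K)^{O(1)}$. ∎

## 4 Exact Decisions for Products of Powers

### 4.1 Summary of the result

Let $p_1,\dots,p_s\in\mathbb Q[x_1,\dots,x_d]$ have degree at most $\Delta$ and coefficient bit size at most $\tau$. On $\Omega=\{p_1>0,\dots,p_s>0\}$, consider
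$$u_l=\prod_{i=1}^sp_i^{\,b_{li}},\qquad l\in[r],$$
where the $b_{li}$ are integers of absolute value at most $D$, written in binary. Assume $r,s\le\Delta$, and put $L=\Delta+\log D+\log\tau$.

**Theorem 10.** *Fix $d$. With $L^{O(1)}$ operations one can*

*(a) list all the sign vectors that $(u_1-1,\dots,u_r-1)$ takes on $\Omega$;*

*(b) decide whether $Z=\{x\in\Omega:u_1=\dots=u_r=1\}$ is finite, and count its points if it is.*

Sign conditions on an ordinary polynomial $q$ are included, because $q$ has the sign of $(1+q+q^2)/(1+q^2)-1$.

### 4.2 Proof of the decision theorem (Theorem 10)

Call a formula *short* if it has a bounded number of variables and its degrees and bit sizes are at most $2^{L^{O(1)}}$. Conditions on the $u_l$ are short after denominators are cleared. Call $\varepsilon_K$ *affordable* if $K=L^{O(1)}$. Proposition 3(a) gives the following principle.

> $(*)$ If a short formula in $\beta$ holds for all sufficiently small $\beta>0$, then it holds on $(0,\varepsilon_K]$, for an affordable $\varepsilon_K$ that depends only on its size bounds.

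Affordable tolerances may appear as coefficients in later formulas. We nest this construction only a bounded number of times.

**Lemma 11.** *Consider a logarithmic system in a bounded number of unknowns, with format $L^{O(1)}$. Suppose its polynomials have rational coefficients of bit size $2^{L^{O(1)}}$, and its $b_{li}$ are integers of absolute value $2^{L^{O(1)}}$. Suppose also that $q_l=0$ in each equation that contains a logarithm. Then all its nondegenerate solutions can be approximated to any affordable tolerance with $L^{O(1)}$ operations.*

*Proof.* Exponentiating the logarithmic equations makes them algebraic, and the entries of the Jacobian matrix are rational functions. So the statement that all nondegenerate solutions are $\beta$-regular is short. It holds for small $\beta$ by Lemma 7(b). Apply $(*)$ and Theorem 5. ∎

*Proof of Theorem 10(a).* For $\sigma\in\{0,\pm1\}^r$, $\alpha>0$ and $\beta\ge0$, let $S_\sigma(\alpha,\beta)$ be the compact set defined by
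$$|x|^2\le1/\alpha,\qquad p_i\ge\alpha\ \text{ for all }i,$$
$$\sigma_l(u_l-1)\ge\alpha\ \text{ if }\sigma_l\ne0,\qquad|u_l-1|\le\beta\ \text{ if }\sigma_l=0 .$$
By $(*)$ and compactness, we can choose affordable tolerances $\alpha$, then $\beta\le\alpha/4$, then $\omega$, such that for every $\sigma$:

1. if $\sigma$ occurs on $\Omega$, then $S_\sigma(\alpha,0)\ne\emptyset$;
2. if $S_\sigma(\alpha/2,\beta)\ne\emptyset$, then $\sigma$ occurs on $\Omega$;
3. every point within $\omega$ of $S_\sigma(3\alpha/4,\beta/2)$ lies in $S_\sigma(\alpha/2,\beta)$.

Together, the sets $S_\sigma(\alpha,0)$ use only $R=1+s+4r$ inequalities. Write these as $v_e(x)\ge\theta_e$, $e\in[R]$. For a sufficiently large power of two $E=2^{L^{O(1)}}$, put
$$z_e=2^{-E^e}\quad(e\in[R+d]),\qquad w=(z_{R+1},\dots,z_{R+d}).$$
These tolerances are affordable, and we may assume $z_e\le\beta/2$. Let $S'_\sigma$ be obtained from $S_\sigma(\alpha,0)$ by replacing each threshold $\theta_e$ by $\theta_e-z_e$. Then $S'_\sigma$ is compact, and
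$$S_\sigma(\alpha,0)\subset S'_\sigma\subset S_\sigma(3\alpha/4,\beta/2).$$

If $v_e=\pm(u_l-1)$, put $n_e=\nabla\ln u_l$. For the other constraints, put $n_e=\nabla v_e$. In both cases $n_e$ equals $\nabla v_e$ times a nowhere vanishing function, and $p_1\cdots p_s\,n_e$ is a vector of polynomials of degree $\Delta^{O(1)}$.

For $Q\subset[R]$ with $|Q|\le d+1$, consider the maps
$$x\mapsto(v_e(x))_{e\in Q},\qquad(x,\lambda)\mapsto\Big((v_e(x))_{e\in Q},\ \sum_{e\in Q}\lambda_en_e(x)\Big),$$
where $x\in\Omega$. Their sets of critical values are defined by short formulas and have empty interior by Sard's theorem. By Proposition 3(b), the point $(\theta_e-z_e)_{e\in Q}$ is a regular value of the first map, and $((\theta_e-z_e)_{e\in Q},w)$ is a regular value of the second.

It follows that at most $d$ constraints are active at any point of $S'_\sigma$, and that their gradients are independent. Every local minimizer of $w\cdot x$ on $S'_\sigma$ therefore extends to a nondegenerate solution of
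$$v_e(x)=\theta_e-z_e\quad(e\in Q),\qquad\sum_{e\in Q}\lambda_en_e(x)=w,\tag{4}$$
for some $Q$ with $|Q|\le d$.

In (4), rewrite each equation $u_l=c$ as $\sum_ib_{li}\ln p_i-\ln c=0$, treating the positive constant $c$ as one more polynomial. Multiply the last $d$ equations by $p_1\cdots p_s$. These changes preserve nondegeneracy and give a system covered by Lemma 11, in at most $2d$ unknowns.

Solve these $R^{O(1)}$ systems to accuracy $\omega$. For each resulting point $\hat x\in\Omega$, evaluate the $u_l(\hat x)$ by repeated squaring. Report $\sigma$ if $\hat x\in S_\sigma(\alpha/2,\beta)$; there is at most one such $\sigma$.

Every reported vector occurs, by property 2. Conversely, if $\sigma$ occurs, then $S'_\sigma$ is nonempty by property 1. It contains a minimizer of $w\cdot x$, so $\sigma$ is reported by property 3. ∎

*Proof of Theorem 10(b).* By $(*)$, there is an affordable $\rho$ such that, if $Z$ is finite, its points are more than $\rho$ apart. If $Z$ is infinite, it contains an arc, since it is semialgebraic. So $Z$ is infinite exactly when it has points $x,x'$ with $0<|x-x'|^2<\rho^2$. Part (a), in dimension $2d$, decides this.

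Suppose $Z$ is finite, and repeat the proof of (a) with $\sigma=0$. By $(*)$, we may also require that $Z\subset S_0(\alpha,0)$, that every point of $S_0(\alpha/2,\beta)$ is within $\rho/10$ of $Z$, and that $\omega\le\rho/10$.

The part of $S_0'$ within $\rho/10$ of a given point of $Z$ is nonempty, compact and relatively open. It therefore contains a local minimizer of $w\cdot x$. Thus the computed points that lie in $S_0(\alpha/2,\beta)$ form exactly $|Z|$ clusters. Two of them are in the same cluster exactly when their distance is at most $\rho/2$. ∎

## 5 The Role of Newton Polytopes in Exact Algorithms

### 5.1 Nonnegativity, root counting and feasibility

In both theorems below, the polynomials have $n$ variables, degree at most $D$, and rational coefficients of bit size at most $\tau$. The number $n$ is part of the input.

**Theorem 12.** *Fix $k$. For a polynomial $f$ of codimension at most $k$, one can decide with $(n+\log D+\log\tau)^{O(1)}$ operations*

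*(a) whether $f\ge0$ on the positive orthant;*

*(b) whether $f\ge0$ on $\mathbb R^n$;*

*(c) whether $f$ has a zero in the positive orthant.*

Subtracting a constant raises the codimension by at most one. So the theorem also decides whether $\inf f\ge\gamma$ for a given rational $\gamma$, even when the infimum is not attained. Signomials with rational exponents and coefficients reduce to (a) and (c) by translating and rescaling the exponents.

**Theorem 13.** *(a) Fix $k$. Consider $n$ linearly independent polynomials with at most $n+k+1$ monomials in total. With $(n+\log D+\log\tau)^{O(1)}$ operations, one can count their common zeros in the positive orthant, or report that there are infinitely many.*

*(b) Fix $m$. Consider $s$ polynomials with $m$ monomials in total. With $(s+n+\log D+\log\tau)^{O(1)}$ operations, one can list all the sign vectors that they take on $\mathbb R^n$.*

Degenerate zeros are included in (a), and each is counted once.

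### 5.2 A criterion in few variables

For $I\subset[m]$, let
$$V_I=\Big\{\nu\in\mathbb R^I:\ \sum_{i\in I}\nu_i=0,\ \ \sum_{i\in I}\nu_ia_i=0\Big\}.$$
The space $V_{[m]}$ has dimension equal to the codimension. The orthogonal complement of $V_I$ consists of the vectors $(x_0+a_i\cdot x)_{i\in I}$.

Let $f(x)=\sum_ic_ie^{a_i\cdot x}$. Write $f=f^+-f^-$, where $f^+$ is the sum of the positive terms. Say that $r>0$ is *critical for $I$* if some $\nu\in V_I$ satisfies $\nu_i/c_i>0$ for all $i\in I$, and
$$\prod_{i\in I}(\nu_i/c_i)^{b_i}=r^{\sum_{i\in I,\ c_i>0}b_i}\qquad\text{for all }b\in V_I.\tag{5}$$
It is enough to impose (5) on a basis of $V_I$.

**Proposition 14.** *(a) A number $r>0$ is critical for a nonempty set $I$ exactly when $rf_I^+-f_I^-$ has a zero at which its gradient vanishes.*

*(b) The signomial $f$ takes a negative value exactly when a vertex of $\mathcal P$ has a negative coefficient, or some $r>1$ is critical for a facial set.*

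*Proof.* Let $\tilde c_i=rc_i$ if $c_i>0$, and $\tilde c_i=c_i$ otherwise. Equation (5) says that $(\ln(\nu_i/\tilde c_i))_{i\in I}$ is orthogonal to $V_I$. Equivalently, $\nu_i=\tilde c_ie^{x_0+a_i\cdot x}$ for some $x_0$ and $x$. Such a vector lies in $V_I$ exactly when $rf_I^+-f_I^-$ and its gradient vanish at $x$. This proves (a).

Either condition in (b) makes some $f_I$ with $I$ facial negative at a point. Proposition 4 then applies.

Conversely, suppose that $f$ takes a negative value and that all vertex coefficients are positive. Each $e^{a_i\cdot x}$ is at most the largest vertex monomial, so $r=\sup f^-/f^+$ is finite. Also $r>1$.

Along a sequence approaching this supremum, normalize the vectors $(e^{a_i\cdot x})_i$ to have sum one. Pass to a limit point $z$, and let $I$ be its support.

We claim that $I$ is facial. The barycenter of $\{a_i:i\in I\}$ lies in the relative interior of the smallest face containing these exponents. So it is a convex combination, with positive weights $\mu_j$, of all the exponents on that face. The identity
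$$\prod_{i\in I}z_i^{1/|I|}=\prod_jz_j^{\mu_j}$$
holds along the sequence, and hence in the limit. Its left side is positive, which proves the claim.

The vector $(\ln z_i)_{i\in I}$ is a limit of vectors orthogonal to $V_I$. So $z_i=e^{x_0+a_i\cdot x}$ on $I$ for some $x_0$ and $x$. The face contains a vertex, so $f_I^+(x)>0$ and $f_I^-(x)=rf_I^+(x)$.

Finally, $rf^+-f^-\ge0$, and Proposition 4 gives $rf_I^+-f_I^-\ge0$. Its zero $x$ is therefore a critical point, and (a) applies. ∎

The criterion has an entropy interpretation. Normalize $\nu$ so that its positive entries sum to one. Taking $b=\nu$ in (5) gives
$$\ln r=\sum_{\nu_i>0}\nu_i\ln\frac{\nu_i}{c_i}-\sum_{\nu_i<0}|\nu_i|\ln\frac{|\nu_i|}{|c_i|},$$
a difference of two relative entropies. For a simplex with one negative interior term, $\nu$ is unique, and the test $r\le1$ is the circuit number inequality [12].

### 5.3 Proof of the nonnegativity theorem (Theorem 12)

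We have $m\le n+k+1$. Linear programming on the exponents identifies the vertices and decides whether a given set is facial, in time polynomial in $n$ and $\log D$.

(a) A set $I$ that has a critical number is the support of a vector in $V_{[m]}$. The vectors of $V_{[m]}$ that vanish outside $I$ form a subspace cut out by at most $k$ coordinate equations, and $I$ is the union of their supports. So linear algebra produces a list of at most $(m+1)^k$ candidates for $I$.

For each facial candidate with $V_I\ne0$, compute an integer basis of $V_I$. Its entries have bit size polynomial in $n$ and $\log D$. Write $\nu$ in this basis. The question whether some $r>1$ is critical is now an instance of Theorem 10(a) in at most $k+1$ variables. The polynomials required to be positive are the linear forms $\nu_i/c_i$, together with $r$ and $r-1$. Proposition 14(b) finishes the proof.

(b) If a vertex has an odd coordinate or a negative coefficient, its term is negative on some orthant. Then $f$ is not nonnegative, by Proposition 4.

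Otherwise, only the non-vertex terms change sign between orthants, and there are at most $k$ of them. Linear algebra over $\mathbb F_2$ lists the at most $2^k$ sign patterns that occur. Apply (a) to each. This suffices because the union of the open orthants is dense.

(c) Apply (a) to $f$ and $-f$. If $f$ takes both signs, it has a zero. Otherwise every zero is a critical point. By Proposition 14(a), a zero then exists exactly when $1$ is critical for $[m]$. This is impossible if $V_{[m]}=0$, and Theorem 10(a) decides it in the remaining case. ∎

### 5.4 Proof of the theorem on systems (Theorem 13)

(a) Let $y^{a_1},\dots,y^{a_m}$ be the monomials, and put $z_i=y^{a_i-a_1}$. The equations are linear in $z$. Together with $z_1=1$, they define the empty set or an affine space of dimension at most $k$. Gaussian elimination parametrizes this space bijectively, with coefficients of bit size $\tau n^{O(1)}$.

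A positive vector $z$ with $z_1=1$ comes from a positive $y$ exactly when $\prod_iz_i^{b_i}=1$ for all $b$ in an integer basis of $V_{[m]}$. Theorem 10(b) counts these vectors $z$. If the affine space is a point, direct evaluation suffices.

If the exponents affinely span $\mathbb R^n$, each such $z$ comes from exactly one $y$. Otherwise each comes from infinitely many.

(b) Enumerate the sets $I\subset[m]$ of monomials that are to be nonzero. Such a set is possible exactly when every other monomial contains a variable that occurs in no monomial of $I$. Linear algebra over $\mathbb F_2$ lists the possible signs of the monomials in $I$.

Independently of these signs, their absolute values range over the positive vectors $z\in\mathbb R^I$ with $\prod_iz_i^{b_i}=1$ whenever $\sum_{i\in I}b_ia_i=0$. An integer basis of these relations suffices. For each choice of signs, the given polynomials are linear forms in $z$. Apply Theorem 10(a) in dimension $|I|\le m$. ∎

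## 6 Towards Polynomial Bit Complexity

The numbers in our algorithms can have exponentially many bits. The problem PosSLP asks whether an integer, given by a straight-line program of additions, subtractions and multiplications, is positive. By [1], a computation with polynomially many of our operations on rational inputs can be simulated in polynomial time with an oracle for PosSLP.

**Corollary 15.** *For fixed $k$ (respectively, fixed $m$), each problem in Theorems 12 and 13 can be solved in deterministic polynomial time with a PosSLP oracle, with all coefficients and exponents written in binary.*

We have not removed this oracle. Already in codimension one, with $n$ growing, nonnegativity amounts to comparing two products of powers of integers. To our knowledge, polynomial bit complexity for that comparison is known only under conjectures in number theory [10]. Corollary 15 shows that, for the problems considered here, exact sign evaluation is the only obstacle in any fixed codimension.

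The exponent in our bounds depends on $k$. Some restriction on $k$ is to be expected, since real feasibility is NP-hard for polynomials with $n+n^\epsilon$ terms, for every fixed $\epsilon>0$ [5]. Our method gives no polynomial bound when the number of variables is fixed and the number of terms grows, because the depth of the recursion is then unbounded.
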